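\documentclass[11pt]{article}
\usepackage{amsmath, amsthm, amssymb, paralist}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{defi}{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\mU}{\mathcal{U}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\Op}{\operatorname{Op}}
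\newcommand{\Id}{\operatorname{Id}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\wD}{\widetilde\Delta}

\begin{document}

\title{Deep ReLU networks adapt to unknown\\ nonlinear differential equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deep networks are known to exploit low-dimensional inputs and composition structure without being told about either. We prove that they also exploit nonlinear partial differential equations. Suppose that a $\beta$-H\"older function on an unknown $q$-dimensional manifold is a component of a solution of an unknown, fully nonlinear system with $k$ independent characteristic equations. If $k<q/2$ and $\beta$ exceeds an explicit threshold, then ReLU networks with $O(\eps^{-(q-k)/\beta}\log(1/\eps))$ bounded parameters approximate it up to error $\eps.$ Ordinary least squares over these networks attains the minimax rate $n^{-2\beta/(2\beta+q-k)}$ up to a factor $\log^3 n.$ This covers quasilinear wave equations, Monge--Amp\`ere equations and compressible flows. An entropy bound shows that, for large enough $\beta,$ the minimax rate has the same form for every $k<q.$
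\end{abstract}

\section{Introduction}

Consider the problem of learning a function $f$ from noisy values at $n$ random points of $\R^d.$ If $f$ has H\"older smoothness $\beta$ and the points lie on a manifold of dimension $q,$ a deep ReLU network reaches accuracy $\eps$ with about $\eps^{-q/\beta}$ parameters, and the least squares network has risk $n^{-2\beta/(2\beta+q)}$ up to logarithms. Schmidt-Hieber \cite{SH19} proved this by writing $f=(f\circ\psi^{-1})\circ\psi$ in each chart $\psi$ and letting the first layers compute $\psi.$

Remark 1 of \cite{SH19} makes a further observation. If $f$ is invariant in some directions, then these directions also drop out of the rate, although the estimator does not know which they are. An invariance is the simplest differential equation, $\partial_jf=0.$ This suggests a general question. Does a network gain a dimension from every differential equation that the regression function happens to satisfy? Measured fields usually do satisfy such equations. Typically the equations are nonlinear, contain unknown coefficient functions, and involve other fields that are not observed.

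We give a positive answer for a large class of nonlinear systems. For instance, let $q\geq 3$ and $\beta\geq 5,$ and suppose that $f$ solves
\begin{align}
	F(x,f,\nabla f,\nabla^2 f)=0
	\label{eq.second_order}
\end{align}
for some unknown smooth $F$ whose derivative with respect to $\nabla^2f$ is a non-singular matrix, of any signature. Then the estimator of \cite{SH19}, with a suitable network size, has risk $O(n^{-2\beta/(2\beta+q-1)}\log^3n).$ The same holds for the density of a compressible flow with unknown pressure law and unobserved velocity. A system with $k$ independent characteristic equations removes $k$ dimensions, provided that $k<q/2$ and $\beta$ is large enough. The estimator has no penalty term and makes no attempt to identify the equation. Estimators that are linear in the responses gain nothing.

Two difficulties have to be overcome. First, no choice of smooth coordinates turns a general solution into a function of fewer variables, see Remark \ref{rem.not_composition}. We use a different coordinate function for each frequency, and show that a small subnetwork computes all of them. Second, the coefficients of a linearized equation depend on the solution and are rougher than the solution itself. Approximating them as generic functions of $q$ variables would cancel the gain. We use that high frequencies of $f$ are small, so that they need only a crude approximation of the coefficients, while low frequencies need a good approximation but are few in number.

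For nonlinear systems with $k\geq q/2,$ this balance gives a network exponent between $q/2$ and $q$ instead of $q-k.$ We determine the minimax rate in this range by a separate entropy bound. Whether unpenalized network estimators attain it there is left open. As in \cite{SH19}, we do not study how to compute the least squares estimator.

Rates in terms of the intrinsic dimension of the inputs were also obtained in \cite{CJLZ, NI}. Functions that are constant along the normal fibers of a manifold are treated in \cite{CK}, and \cite{NL} combines compositions with low Minkowski dimension. For differential equations, the closest work is by Laakmann and Petersen \cite{LP}. They show that networks approximate solutions of linear transport equations at a rate governed by the initial datum, using that such a solution is a composition of the datum with a flow. Network size bounds for conservation laws and semilinear equations are given in \cite{DM, MV, Sch}, and \cite{UW} builds networks in phase space for an inverse problem for nonlinear waves. Regression with a known differential operator is studied in \cite{DBBB, Dou}. To our knowledge, the reduction of dimension proved here has not been established for general nonlinear systems even when the system is known.

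Our analytic tools are classical. We use the geometric optics construction of Lax \cite{Lax}, a version of Dencker's notion of real principal type \cite{Den}, the reduction to evolution equations as in \cite{KTZ, Tacy}, and Bony's paralinearization \cite{Bony}. Smoothing the coefficients and shrinking the domain in dependence on the frequency are ideas from \cite{Smith, BC, Tat}. The entropy bound is in the spirit of determining modes \cite{FP}. Since we need bounds that are uniform over the equations, we prove the versions that we use.

Section \ref{sec.networks} defines the networks and gives rules for counting parameters. Section \ref{sec.approx} introduces the class of solutions and states the approximation theorem. Section \ref{sec.stat} contains the upper and lower risk bounds. The longer proofs are in Section \ref{sec.proofs}.

{\it Notation:} We write $Q_a=[-a,a]^q$ and $D=-i\partial,$ and $|\cdot|$ is the Euclidean norm. Let $\lfloor\beta\rfloor$ be the largest integer less than $\beta.$ The norm of $C^\beta$ controls all derivatives up to order $\lfloor\beta\rfloor$ and the H\"older constants, with exponent $\beta-\lfloor\beta\rfloor,$ of those of order $\lfloor\beta\rfloor.$ Constants in $\lesssim,$ $\asymp$ and $O(\cdot)$ may depend on the parameters of the function class, on the manifold and its charts, on the order of a derivative, and on auxiliary exponents such as $N,M,\delta.$ They never depend on the particular solution or equation, or on $n,\eps,h,\mu,\lambda.$

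\section{Sparse feedforward networks}
\label{sec.networks}

Let $\sigma(z)=\max(z,0)$ act on each coordinate, and put $\sigma_v(z)=\sigma(z-v).$ A network with $L$ hidden layers is a function
\begin{align*}
	x\mapsto W_L\sigma_{v_L}W_{L-1}\cdots W_1\sigma_{v_1}W_0x.
\end{align*}
All entries of the matrices $W_j$ and vectors $v_j$ are required to lie in $[-1,1].$ We denote by $\mF(L,s)$ the networks $[0,1]^d\to[-1,1]$ with $L$ hidden layers and at most $s$ non-zero entries. Removing unused units, one can take all hidden widths equal to $s.$ These are the classes used in \cite{SH19, SH20}.

We quote two facts. By Theorem 5 of \cite{SH20}, for every dimension $q'$ and smoothness $\gamma$ there is a constant $C$ with the following property. If $\|g\|_{C^\gamma([0,1]^{q'})}\leq 1$ and $n_1\geq C,$ $n_2\geq 1$ are integers, then some network $\widetilde g$ of depth at most $Cn_2$ with at most $Cn_1n_2$ non-zero parameters satisfies
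\begin{align}
	\|\widetilde g-g\|_{L^\infty([0,1]^{q'})}\leq C\big(n_12^{-n_2}+n_1^{-\gamma/q'}\big).
	\label{eq.holder_net}
\end{align}
Moreover, a network of depth $n_2+4$ and width six multiplies two numbers in $[0,1]$ up to error $2^{-n_2}.$ This is Lemma 4 of \cite{SH19} and goes back to \cite{Yar}.

Let $0<\eps\leq 1/2.$ A quantity is {\it moderate} if it is $O(\eps^{-C})$ for some $C.$ A function on a cube, which may depend on $\eps,$ has {\it cost} $\Gamma\geq 1$ if, for every fixed $N,$ it is within uniform distance $\eps^N$ of a network with depth $O(\log(1/\eps))$ and $O(\Gamma\log(1/\eps))$ non-zero parameters. Complex numbers are treated as pairs of real numbers.

\begin{lem}
\label{lem.cost}
Let $\delta>0$ be arbitrary.
\begin{compactitem}
\item[(a)] On a cube of moderate size, an affine function of $j$ variables with moderate coefficients has cost $j.$ The product of two variables and the projection onto an interval have cost $1.$
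\item[(b)] Suppose that $g$ is computed by a circuit with a bounded number of levels, whose gates are functions on cubes of moderate size with moderate Lipschitz constants. Then $g$ has cost equal to the sum of the costs of the gates. All constants are assumed uniform over the gates.
\item[(c)] Let $R,\mu\geq 1$ be moderate. A function on a fixed cube in $\R^{q'}$ whose derivatives of order $j$ are $O(R\mu^j)$ for all $j\geq 0$ has cost $\mu^{q'}\eps^{-\delta}.$
\item[(d)] On an interval of moderate size, $z\mapsto e^{iz}$ has cost $\eps^{-\delta}.$
\end{compactitem}
\end{lem}

\begin{proof}
A number $z$ is passed through a layer as the pair $(\sigma(z),\sigma(-z)).$ With two copies of this pair, it can be doubled in each layer using weights $\pm1.$ Passing a number through $O(\log(1/\eps))$ layers, or multiplying it by a moderate constant, therefore takes $O(\log(1/\eps))$ parameters. Rescaling now gives (a).

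For (b), project the input of each gate onto its domain and approximate the gate up to $\eps^{N'}.$ The errors are amplified by a moderate factor, so a fixed $N'$ suffices. Passing the output of a gate on to later levels takes $O(\log(1/\eps))$ parameters.

For (c), divide the function by a multiple of $R\mu^\gamma$ and use \eqref{eq.holder_net} with a large integer $\gamma,$ with $n_1\asymp\mu^{q'}\eps^{-\delta}$ and with $n_2$ a large multiple of $\log(1/\eps).$ The resulting error is $O(R\eps^{\delta\gamma/q'}).$

For (d), let $T(z)=\min(2z,2-2z).$ Its iterates satisfy $\cos(2^j\pi z)=\cos(\pi T^j(z))$ on $[0,1].$ Take $j\asymp\log(1/\eps)$ and apply (c) to the cosine on $[0,\pi].$ The sine is a shifted cosine.
\end{proof}

\section{ReLU network approximation of solutions on a manifold}
\label{sec.approx}

We first define the equations in one chart. We then describe the three ingredients of the construction. The approximation bound is Theorem \ref{thm.approx} at the end of the section.

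{\bf Systems of rank $k$:} Fix positive integers $m,I,J$ and $1\leq k\leq q-1,$ and put
\begin{align*}
	d^*:=q-k.
\end{align*}
Fix also a sequence $\bK=(K_j)_{j\geq0}$ with $K:=K_0\geq 1.$ A function is called $\bK$-smooth if its partial derivatives of order $j$ are bounded by $K_j$ for all $j.$ For $u:\R^q\to\R^J$ let $\mD u=(\partial^\alpha u)_{|\alpha|\leq m}.$ A system of $I$ equations of order $m$ has the form $F(x,\mD u(x))=0,$ where $F(x,z)\in\R^I$ and $z=(z_\alpha)_{|\alpha|\leq m}.$ Its principal symbol is the $I\times J$ matrix
\begin{align*}
	A(x,z,\xi)=\sum_{|\alpha|=m}\partial_{z_\alpha}F(x,z)\,\xi^\alpha,\qquad \xi\in\R^q.
\end{align*}

\begin{defi}
\label{defi.class}
Let $\beta>m.$ The class $\mS$ consists of all $u:\R^q\to\R^J$ with $\|u\|_{C^\beta}\leq K$ for which there exist real $\bK$-smooth functions $F(x,z),$ $p_i(x,z,\xi)\in\R$ and $B_i(x,z,\xi)\in\R^{J\times I},$ $i=1,\ldots,I,$ such that for all $x\in Q_2$ and $1/4\leq|\xi|\leq4,$
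\begin{compactitem}
\item[(i)] $F(x,\mD u(x))=0;$
\item[(ii)] $B_iA=p_i\Id$ at $(x,z,\xi)$ for all $i$ and all $z$ with $|z-\mD u(x)|\leq 1/K;$
\item[(iii)] at $(x,\mD u(x),\xi),$ one of the $p_i$ or one of the $k\times k$ minors of $(\partial_{\xi_j}p_i)_{i,j}$ has absolute value at least $1/K.$
\end{compactitem}
We then say that $u$ solves a system of rank $k.$

For any $\beta>0,$ the class $\mS_{\rm lin}$ is defined in the same way, except that $F$ is affine in $z$ with $\bK$-smooth coefficients, $p_i$ and $B_i$ do not depend on $z,$ and (i) holds in the sense of distributions in the interior of $Q_2.$
\end{defi}

The equation is allowed to change with $u.$ Only the values of $F,p_i,B_i$ on a bounded set enter (i)--(iii), so the global bounds can be arranged by a cutoff. For scalar $u$ one takes the entries of $A$ as the $p_i.$ In general one can take the $J\times J$ minors of $A,$ adding trivial equations if more than $I$ of them are needed. Condition (iii) says that wherever the characteristic equations $p_i=0$ all hold, $k$ of them have independent gradients in $\xi.$ We assume neither an integrability condition nor that an initial value problem is well posed.

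The equations $\partial_1u=\ldots=\partial_ku=0$ have rank $k.$ Additive functions solve $\partial_i\partial_ju=0$ for $i<j,$ a system of rank $q-1.$ For \eqref{eq.second_order}, $p$ is a non-degenerate quadratic form in $\xi,$ so the rank is one. This includes quasilinear wave equations and the Monge--Amp\`ere equation $\det\nabla^2u=g(x,u,\nabla u)$ with $g$ bounded away from zero.

As an example with several fields, take the barotropic Euler equations for a density $\varrho$ and a velocity $v,$ with $\varrho$ and the sound speed $c(\varrho)$ bounded away from zero. Write $\xi=(\tau,\eta)$ for the frequencies in time and space, and $\varpi=\tau+v\cdot\eta.$ Then
\begin{align*}
	A=\varpi\Id+A_0,\qquad A_0=\begin{pmatrix}0&\varrho\,\eta^\top\\ c^2\eta/\varrho&0\end{pmatrix},\qquad A_0^3=c^2|\eta|^2A_0.
\end{align*}
With $B=A_0^2-\varpi A_0+(\varpi^2-c^2|\eta|^2)\Id$ we get $BA=p\Id$ for $p=\varpi(\varpi^2-c^2|\eta|^2).$ At a zero $\xi\neq0$ of $p$ we have $\eta\neq0$ and $\partial_\tau p\neq0.$ So this is a first order system of rank one.

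{\bf Solutions on a manifold:} Let $\mM\subset\R^d$ be a smooth embedded manifold of dimension $q,$ and let $\mX\subset\mM\cap[0,1]^d$ be compact. The cases $\mX=\mM$ and $q=d$ are allowed. Fix finitely many smooth charts $\psi_j$ whose ranges contain $Q_2,$ such that the sets $U_j=\psi_j^{-1}((-1,1)^q)$ cover $\mX.$ The class $\mS(\mM)$ consists of all $f:\mX\to[-1,1]$ such that, for each $j,$ we have $f=u_1\circ\psi_j$ on $U_j\cap\mX$ for the first component $u_1$ of some $u\in\mS.$ The class $\mS_{\rm lin}(\mM)$ is defined likewise. The space $L^2(\mX)$ refers to the volume measure of $\mM.$

{\bf Wave sums:} Let $0<h\leq1$ and $1\leq\mu\leq h^{-1/3}.$ For $\ell\in\{0,1,2\}$ write $g\in\mA_\ell$ if the derivatives of $g$ of order $j$ are $O(\mu^{(j-\ell)_+})$ for all $j\geq0.$ A {\it wave sum} is a function
\begin{align}
	W(x)=\sum_{l\in\Z^{d^*},\ |hl|\leq4}a(x,hl)\,c_l\,e^{i\phi(x,hl)/h},\qquad x\in\R^q.
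	\label{eq.wave_sum}
\end{align}
Here $c_l\in\C^J,$ the phase $\phi$ is real, and the amplitude $a$ is a $J\times J$ matrix that vanishes for $x\notin Q_1.$ Both $a$ and $\phi$ belong to $\mA_0$ on $\R^q\times\R^{d^*}.$ The functions $\phi(\cdot,hl)$ take the place of the local coordinates in \cite{SH19}. The next lemma shows that their cost is added to the number of terms, rather than multiplied by it.

\begin{lem}
\label{lem.wave_cost}
If $1/h$ and the $c_l$ are moderate, then a wave sum has cost $h^{-d^*}+\mu^{q+d^*}\eps^{-\delta}$ on $Q_1,$ for every $\delta>0.$
\end{lem}

{\bf Linear systems with mildly rough coefficients:} Fix a smooth radial function $\varphi$ with $\varphi(\xi)=1$ for $|\xi|\leq1$ and $\varphi(\xi)=0$ for $|\xi|\geq2.$ Define the Fourier multipliers
\begin{align*}
	\Pi_\lambda=\varphi(D/\lambda),\qquad \Delta_\lambda=\Pi_\lambda-\Pi_{\lambda/2},\qquad \wD_\lambda=\Pi_{4\lambda}-\Pi_{\lambda/8}.
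\end{align*}
The kernel of $\Pi_1$ is a Schwartz function with integral one whose other moments vanish. Hence, for every $\rho>0,$
\begin{align}
	\|\Pi_\lambda g\|_{C^\rho}\lesssim\|g\|_{C^\rho},\qquad \|g-\Pi_\lambda g\|_\infty\lesssim\lambda^{-\rho}\|g\|_{C^\rho}.
	\label{eq.jackson}
\end{align}
We also fix $\omega\in C_c^\infty((-1,1)^q)$ with $\sum_{\bn\in\Z^q}\omega(\cdot-\bn)=1.$

Let $P=\sum_{|\alpha|\leq m}a_\alpha(x)\partial^\alpha$ have real $I\times J$ coefficient matrices and principal symbol $A(x,\xi).$ We call $P$ {\it $\mu$-admissible} if $a_\alpha\in\mA_2$ and there are real $p_i(x,\xi)$ and $B_i(x,\xi)$ with
\begin{align}
	|\partial_x^\alpha\partial_\xi^\gamma p_i|+|\partial_x^\alpha\partial_\xi^\gamma B_i|\lesssim\mu^{(|\alpha|-2)_+}
	\label{eq.admissible}
\end{align}
such that $B_iA=p_i\Id$ and condition (iii), with $1/(2K)$ in place of $1/K,$ hold for $x\in Q_2$ and $1/4\leq|\xi|\leq4.$ At frequency $1/h,$ an approximate solution of an admissible system is close to a sum of wave sums.

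\begin{prop}
\label{prop.key}
For each $0<h\leq1$ there is a set $\mL_h$ of $O(h^{-d^*})$ linear maps $L^\infty(\R^q;\R^J)\to\C^J$ of norm $O(1)$ with the following property. Let $P$ be $\mu$-admissible with $1\leq\mu\leq h^{-1/3},$ let $w$ be bounded and continuous, and let $N$ be a positive integer. Then there is a sum $W$ of $O(1)$ wave sums, with all coefficients $c_l$ in $\{\ell(w):\ell\in\mL_h\},$ such that
\begin{align*}
	\big\|\omega\Delta_{1/h}w-W\big\|_{L^2}+h^{d^*/2}\big\|\omega\Delta_{1/h}w-W\big\|_\infty
	\lesssim h^{m-1}\big\|\wD_{1/h}Pw\big\|_{L^\infty(Q_2)}+h^N\|w\|_\infty.
\end{align*}
\end{prop}

{\bf Linearization:} For $u\in\mS$ and $\kappa\geq1,$ linearize the equation at the part of $u$ below frequency $\kappa,$
\begin{align*}
	P_\kappa:=\sum_{|\alpha|\leq m}(\partial_{z_\alpha}F)\big(x,\Pi_\kappa\mD u(x)\big)\,\partial^\alpha.
\end{align*}
For $\nu\geq1$ and $\bn\in\Z^q$ put $X_\bn(x)=(\bn+x)/\nu.$

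\begin{lem}
\label{lem.linearization}
Let $u\in\mS$ and $\rho:=\beta-m\geq3.$
\begin{compactitem}
\item[(a)] Suppose that $\mu,\nu\geq1,$ that $\kappa=\nu\mu$ exceeds a suitable constant, and that $X_\bn(Q_2)\subset Q_2.$ Then the operator $P'$ defined by $P'(w\circ X_\bn)=\nu^{-m}(P_\kappa w)\circ X_\bn$ is $\mu$-admissible, with constants that do not depend on $\nu$ and $\bn.$
\item[(b)] For $1\leq\kappa\leq\lambda,$ we have $\|\wD_\lambda P_\kappa(u-\Pi_{\lambda/32}u)\|_{L^\infty(Q_{3/2})}\lesssim(\lambda\kappa)^{-\rho}.$
\end{compactitem}
\end{lem}

{\bf Idea of the construction:} To reach accuracy $\eps$ we need the frequencies $\lambda$ up to $\Lambda=\eps^{-1/\beta}.$ For each $\lambda$ we divide the domain into cubes of side $1/\nu$ and apply Proposition \ref{prop.key} on each cube. This approximates $\Delta_\lambda u$ with error $\lambda^{-\beta}\nu^{-\rho}$ by $\nu^q(\lambda/\nu)^{d^*}=\lambda^{d^*}\nu^k$ waves. The error is small enough if $\nu$ is about $(\Lambda/\lambda)^{\beta/\rho}.$ If $k\beta/\rho<d^*,$ the number of waves is then largest at $\lambda=\Lambda,$ where it is $\eps^{-d^*/\beta}.$

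{\bf The approximation theorem:}

\begin{thm}
\label{thm.approx}
Let $\beta\geq m+3,$ and let $\bar d$ be a real number with
\begin{align}
	\bar d\geq d^*\qquad\text{and}\qquad \bar d>\frac{q\beta}{2\beta-m}.
	\label{eq.dbar}
\end{align}
There is a constant $C$ such that for all $0<\eps\leq1/2,$ all $L\geq C\log(1/\eps)$ and all $s\geq CL\eps^{-\bar d/\beta},$
\begin{align*}
	\sup_{f\in\mS(\mM)}\ \inf_{\widetilde f\in\mF(L,s)}\ \|\widetilde f-f\|_{L^2(\mX)}\leq\eps.
\end{align*}
If $\beta\geq m+3+3d^*/2,$ the bound holds in $L^\infty(\mX).$ For $\mS_{\rm lin}(\mM),$ it holds in $L^\infty(\mX)$ with $\bar d=d^*,$ for every $\beta>0$ and every $k.$
\end{thm}

Condition \eqref{eq.dbar} allows the choice $\bar d=d^*=q-k$ exactly when
\begin{align}
	(q-2k)\beta>(q-k)m.
	\label{eq.sharp_range}
\end{align}
For a system of rank one and order at most two in $q\geq3$ variables, this follows from $\beta\geq m+3.$ Up to logarithmic factors the exponent $d^*/\beta$ is optimal for networks of logarithmic depth, because a smaller one would contradict Proposition \ref{prop.lower} below.

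\begin{rem}
\label{rem.not_composition}
The gain does not come from a smooth change of variables, even for the linear wave equation with $q\geq3.$ Let $(\xi_j)_j$ be dense in the set of unit vectors of the light cone, and consider the solution $f(x)=\sum_{j\geq1}j^{-2}2^{-j\beta}\cos(2^j\xi_j\cdot x).$ If $\chi$ is a test function with integral one, the Fourier transform of $\chi f$ at $2^j\xi_j$ equals $j^{-2}2^{-j\beta-1}+O(2^{-jN})$ for all $N.$ So the wave front set of $f$ contains the whole cone at every point. Now take a finite sum of functions $\vartheta\cdot(g\circ\psi),$ with smooth $\vartheta,$ continuous $g$ and smooth submersions $\psi$ into $\R^{q-1}.$ At each point, its wave front set lies in finitely many hyperplanes. Hence $f$ is not such a sum on any open set.
\end{rem}

\section{Bounds for the prediction risk}
\label{sec.stat}

We observe independent and identically distributed pairs $(X_i,Y_i),$ $i=1,\ldots,n,$ with $X_i\in\mX.$ The errors $Y_i-f_0(X_i)$ are standard normal and independent of the $X_i.$ The risk of an estimator is $R(\widehat f,f_0)=E[(\widehat f(X)-f_0(X))^2],$ where $X$ is a new independent copy of $X_1.$

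Suppose that $f_0$ and all functions in a class $\mG$ take values in $[-1,1].$ By Lemma 4 of \cite{SH20}, a least squares estimator over $\mG$ satisfies
\begin{align}
	R(\widehat f,f_0)\lesssim\inf_{g\in\mG}E\big[(g(X)-f_0(X))^2\big]+\frac{1+\log\mN(1/n,\mG)}{n},
	\label{eq.oracle}
\end{align}
where $\mN(\eps,\mG)$ is the covering number in the supremum norm. Lemma 5 of \cite{SH20} gives $\log\mN(1/n,\mF(L,s))\lesssim sL\log(2sn).$

\begin{thm}
\label{thm.risk}
Let $\beta\geq m+3$ and let $\bar d$ satisfy \eqref{eq.dbar}. Assume that the design has a bounded density with respect to the volume measure. There is a constant $c$ such that, if
\begin{align*}
	c\log n\leq L\lesssim\log n\qquad\text{and}\qquad s\asymp Ln^{\bar d/(2\beta+\bar d)},
\end{align*}
the least squares estimator $\widehat f_n$ over $\mF(L,s)$ satisfies
\begin{align*}
	\sup_{f_0\in\mS(\mM)}R(\widehat f_n,f_0)\lesssim n^{-\frac{2\beta}{2\beta+\bar d}}\log^3n.
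\end{align*}
The constant depends on the design only through the bound on the density. Under \eqref{eq.sharp_range} one can take $\bar d=q-k.$ In the cases where Theorem \ref{thm.approx} holds in $L^\infty(\mX),$ including $\mS_{\rm lin}(\mM),$ the corresponding risk bound holds for every design distribution.
\end{thm}

\begin{proof}
Apply Theorem \ref{thm.approx} with $\eps$ a large multiple of $n^{-\beta/(2\beta+\bar d)},$ and insert the result in \eqref{eq.oracle}.
\end{proof}

The maps in $\mL_h$ do not depend on the equation. This leads to a bound for nonlinear systems of any rank.

\begin{thm}
\label{thm.entropy}
Let $1\leq k\leq q-1$ be arbitrary and $\beta>2m+2+3d^*/2.$ Then, for $0<\eps\leq1/2,$
\begin{align*}
	\log\mN(\eps,\mS(\mM))\lesssim\eps^{-d^*/\beta}\log(1/\eps).
\end{align*}
Consequently, by \eqref{eq.oracle}, least squares over a finite net of $\mS(\mM)$ has risk $O((\log n/n)^{2\beta/(2\beta+d^*)}),$ uniformly over $\mS(\mM)$ and over all design distributions.
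\end{thm}

The next result shows that the rates with exponent $d^*$ are optimal up to logarithms. It also shows that linear estimators, such as kernel ridge regression and local polynomials, do not benefit from an unknown equation. Such comparisons with linear estimators are familiar from \cite{HS}.

\begin{prop}
\label{prop.lower}
Let $\mM=\R^q$ and $\mX=[0,1]^q,$ with a translation as the only chart and with uniform design. Let $J=1,$ and let $I$ and the $K_j$ be sufficiently large.
\begin{compactitem}
\item[(a)] Every estimator has maximal risk $\gtrsim n^{-2\beta/(2\beta+d^*)}$ over $\mS(\mM)$ and over $\mS_{\rm lin}(\mM).$
\item[(b)] Let $m=2$ and $k=1.$ Every estimator $\widehat f=\sum_iY_ig_i,$ with functions $g_i$ depending only on the design points, has maximal risk $\gtrsim n^{-2\beta/(2\beta+q)}$ over these classes.
\end{compactitem}
\end{prop}

\begin{proof}
Functions of the last $d^*$ variables solve $\partial^\gamma\partial_ju=0$ for $|\gamma|=m-1$ and $j\leq k.$ This system has rank $k,$ so (a) is Stone's lower bound \cite{Stone} in dimension $d^*.$

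For (b), take all $\xi=(\tau,\eta)\in2\pi\Z^q$ with $\tau\in\R,$ $0<|\eta|\leq\tau\leq2|\eta|$ and $|\xi|\leq\lambda.$ There are $n_\lambda\asymp\lambda^q$ of them. The functions $e_\xi=\sqrt2\cos(\xi\cdot x)$ are orthonormal and solve wave equations with speeds in $[1,2].$ Thus $ae_\xi$ is in the class for some $a\asymp\lambda^{-\beta}.$ Put $b_\xi=\sum_ie_\xi(X_i)\langle g_i,e_\xi\rangle.$ Given the design, the risk at $ae_\xi$ is at least $a^2(1-b_\xi)^2+\sum_i\|g_i\|_{L^2}^2.$ By the inequalities of Cauchy--Schwarz and Bessel, $\sum_\xi b_\xi^2\leq2n\sum_i\|g_i\|_{L^2}^2.$ The risk averaged over $\xi$ is therefore at least
\begin{align*}
	\frac1{n_\lambda}\sum_\xi\Big(a^2(1-b_\xi)^2+\frac{n_\lambda}{2n}b_\xi^2\Big)\geq\frac12\min\Big(a^2,\frac{n_\lambda}{2n}\Big).
\end{align*}
Choose $\lambda\asymp n^{1/(2\beta+q)}.$
\end{proof}

\section{Proofs}
\label{sec.proofs}

\begin{proof}[Proof of Lemma \ref{lem.wave_cost}]
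Divide $[-4,4]^{d^*}$ into $O((\mu\eps^{-\delta})^{d^*})$ cells of side at most $\eps^\delta/\mu.$ In each cell that meets $h\Z^{d^*}$ choose a point $hl_0.$ For $hl$ in this cell, Taylor's formula gives
\begin{align*}
	a(x,hl)&=\sum_{|\gamma|<M}a_\gamma(x)(l-l_0)^\gamma+O(\eps^{\delta M}),\\
	\phi(x,hl)/h&=\sum_{|\gamma|<M}\phi_\gamma(x)(l-l_0)^\gamma+O(\eps^{\delta M}/h).
\end{align*}
Given $N,$ fix $M$ so large that dropping the remainders changes $W$ by $O(\eps^{N}).$ Since $h\mu\leq1,$ the derivatives of order $j$ of $a_\gamma$ and $\phi_\gamma$ are $O(\mu^j/h).$ By Lemma \ref{lem.cost}(c), each of these functions has cost $\mu^q\eps^{-\delta}.$

Let $R=\lceil\eps^{-\delta}\rceil.$ The integers $(l-l_0)^\gamma$ are moderate, so they can be written as $\sum_{j\leq j_0}n_jR^j$ with integers $|n_j|<R$ and a constant $j_0.$ For each cell, compute the table of all values $\exp(in'R^j\phi_\gamma(x))$ with $|n'|<R,$ $j\leq j_0$ and $|\gamma|<M.$ This adds the cost $\eps^{-2\delta}$ by Lemma \ref{lem.cost}(d). Each term of $W$ is now a linear combination of $O(1)$ entries of the $a_\gamma,$ multiplied by $O(1)$ entries of the table. It therefore adds the cost $O(1).$ By Lemma \ref{lem.cost}(b), the total cost is
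\begin{align*}
	h^{-d^*}+(\mu\eps^{-\delta})^{d^*}\big(\mu^q\eps^{-\delta}+\eps^{-2\delta}\big).
\end{align*}
Since $\delta$ and $N$ are arbitrary, the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem.linearization}]
(a) We have $\|\mD u\|_{C^\rho}\lesssim1$ with $\rho\geq3.$ So the derivatives of order $j$ of $\Pi_\kappa\mD u$ are $O(\kappa^{(j-2)_+}),$ and $z':=(\Pi_\kappa\mD u)\circ X_\bn$ lies in $\mA_2.$ The coefficients of $P'$ are $\nu^{|\alpha|-m}(\partial_{z_\alpha}F)(X_\bn,z').$ They lie in $\mA_2$ by the chain rule and the inequality
\begin{align}
	\sum_i(j_i-2)_+\leq\Big(\sum_ij_i-2\Big)_+.
	\label{eq.subadditive}
\end{align}
In the same way, $p_i(X_\bn,z',\xi)$ and $B_i(X_\bn,z',\xi)$ satisfy \eqref{eq.admissible}. The remaining conditions follow from (ii) and (iii) for large $\kappa,$ since $\|\Pi_\kappa\mD u-\mD u\|_\infty\lesssim\kappa^{-\rho}.$

(b) Put $w=u-\Pi_{\lambda/32}u$ and $z^-=\Pi_{\lambda/32}\mD u.$ By \eqref{eq.jackson}, $\|\mD w\|_\infty\lesssim\lambda^{-\rho}.$ Taylor's formula gives, on all of $\R^q,$
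\begin{align*}
	F(x,\mD u)-F(x,z^-)=\partial_zF(x,\mD u)\,\mD w+O(\lambda^{-2\rho})=P_\kappa w+O\big((\lambda\kappa)^{-\rho}\big).
\end{align*}
The function $F(x,\mD u)$ is bounded and vanishes on $Q_2.$ By the decay of the kernel, its image under $\wD_\lambda$ is $O(\lambda^{-2\rho})$ on $Q_{3/2}.$ It remains to prove the same bound for $F(x,z^-).$

Fix $x_0$ and let $\pi_*$ be the Taylor polynomial of $z^-$ at $x_0$ of degree $\lfloor\rho\rfloor.$ Then $|z^--\pi_*|\lesssim|x-x_0|^\rho,$ and hence
\begin{align*}
	F(x,z^-)=F(x,\pi_*)+\partial_zF(x,\pi_*)(z^--\pi_*)+O(|x-x_0|^{2\rho}).
\end{align*}
Replace the smooth functions $F(x,\pi_*(x))$ and $\partial_zF(x,\pi_*(x))$ by their Taylor polynomials at $x_0$ of degree $\lceil2\rho\rceil.$ We obtain polynomials $\pi_0,\pi_1$ with
\begin{align*}
	F(x,z^-)=\pi_0(x)+\pi_1(x)z^-(x)+O\big(|x-x_0|^{2\rho}(1+|x-x_0|)^C\big),\qquad x\in\R^q.
\end{align*}
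The Fourier transform of $\pi_0+\pi_1z^-$ is supported in $\{|\xi|\leq\lambda/16\},$ so $\wD_\lambda$ annihilates this function. The remainder contributes $O(\lambda^{-2\rho})$ at $x_0.$
\end{proof}

For Proposition \ref{prop.key} we need some elementary semiclassical calculus, cf.\ \cite{Zw}. Let $1\leq\mu\leq h^{-1/3}.$ A {\it symbol} on $\R^{q'}$ is a scalar or matrix valued function $b(x,\xi)$ that vanishes for $|\xi|>4$ and satisfies $|\partial_x^\alpha\partial_\xi^\gamma b|\lesssim\mu^{|\alpha|}.$ Put
\begin{align*}
	\Op(b)w(x)=\int\widehat b(x,z)\,w(x+hz)\,dz,\qquad \widehat b(x,z)=(2\pi)^{-q'}\int b(x,\xi)e^{-iz\cdot\xi}\,d\xi.
\end{align*}
The kernel $\widehat b$ is a Schwartz function of $z,$ uniformly in $x.$ Hence $\Op(b)$ has norm $O(1)$ on $L^2$ and on $L^\infty,$ and norm $O(h^{-q'/2})$ from $L^2$ to $L^\infty.$ The values of $w$ beyond a fixed distance from $x$ contribute $O(h^N\|w\|_\infty)$ to $\Op(b)w(x),$ for every $N.$ For a polynomial in $\xi$ we put $\Op(\sum_\alpha b_\alpha(x)\xi^\alpha)=\sum_\alpha b_\alpha(x)(hD)^\alpha.$

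\begin{lem}
\label{lem.calculus}
Let $b$ be a symbol and $M$ a positive integer.
\begin{compactitem}
\item[(a)] If $b'$ is a symbol, or a polynomial in $\xi$ with coefficients in $\mA_0,$ then, as operators on $L^\infty,$
\begin{align*}
	\Op(b)\Op(b')=\sum_{|\gamma|<M}\frac{h^{|\gamma|}}{\gamma!}\Op\big(D_\xi^\gamma b\;\partial_x^\gamma b'\big)+O\big((h\mu)^M\big).
\end{align*}
\item[(b)] If $b$ is real and scalar and $\nabla_xb$ is a symbol, then $\Op(b)-\Op(b)^*$ has norm $O(h)$ on $L^2.$
\item[(c)] If $\phi$ is real, $\nabla\phi\in\mA_1$ and $a\in\mA_0,$ then, in the supremum norm,
\begin{align*}
	e^{-i\phi/h}\Op(b)\big(ae^{i\phi/h}\big)=\sum_{j<M}h^jL_j^ba+O\big((h\mu)^M\big).
\end{align*}
Here $L_j^b$ is a differential operator that maps $\mA_0$ into $\mu^j\mA_0$ and whose coefficients vanish at $x$ unless $(x,\nabla\phi(x))\in\supp b.$ With $b$ and its derivatives evaluated at $(x,\nabla\phi),$
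\begin{align*}
	L_0^ba=ba,\qquad L_1^ba=-i\Big(\nabla_\xi b\cdot\nabla a+\tfrac12\tr(\nabla_\xi^2b\,\nabla^2\phi)\,a\Big).
\end{align*}
\end{compactitem}
The mapping property in (c) also holds jointly in $x$ and any parameters that obey the same bounds as $x.$
\end{lem}

\begin{proof}
(a) We have $\Op(b)\Op(b')w(x)=\iint\widehat b(x,z)\widehat{b'}(x+hz,z')w(x+hz+hz')\,dz'dz.$ Expand $\widehat{b'}(x+hz,z')$ in powers of $hz$ and use $z^\gamma\widehat b=\widehat{D_\xi^\gamma b}.$ The remainder is $O((h\mu|z|)^M(1+|z'|)^{-q'-1}).$ If $b'$ is a polynomial, expand its coefficients instead. All $z$-derivatives of the remainder are then $O((h\mu)^M(1+|z|)^M),$ and we integrate by parts to remove the derivatives from $w.$

(b) The adjoint has the kernel $\widehat b(x+hz,z)$ in place of $\widehat b(x,z).$

(c) The left hand side equals $\int\widehat b(x,z)e^{iz\cdot\nabla\phi(x)}g_{x,z}(h)\,dz,$ where
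\begin{align*}
	g_{x,z}(h')=a(x+h'z)\exp\Big(ih'\int_0^1(1-s)\,z^\top\nabla^2\phi(x+sh'z)\,z\,ds\Big).
\end{align*}
On $[0,h]$ the $j$-th derivative of $g_{x,z}$ is $O(\mu^j(1+|z|)^{3j}).$ Expand $g_{x,z}$ at zero to order $M.$ The $j$-th Taylor coefficient is a polynomial in $z$ with coefficients in $\mu^j\mA_0,$ and $\int\widehat b(x,z)z^\gamma e^{iz\cdot\xi}dz=D_\xi^\gamma b(x,\xi).$ This gives all the assertions.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop.key}]
Put
\begin{align*}
	\mE=h^m\|\wD_{1/h}Pw\|_{L^\infty(Q_2)}+h^{N+1}\|w\|_\infty,
\end{align*}
and write $g\equiv g'$ if $\|g-g'\|_\infty\lesssim\mE.$ Scalar symbols are identified with multiples of the identity matrix. We use three small radii $r_0\ll r_1\ll r_2,$ chosen in the order $r_2,r_1,r_0.$ They depend only on the constants in the definition of admissibility.

The operator $\omega\Delta_{1/h}$ has the symbol $\omega(x)(\varphi(\xi)-\varphi(2\xi)).$ By a fixed partition of unity, this is a sum of $O(1)$ symbols $b_0,$ each vanishing for $x\notin Q_1$ and supported in a ball of radius $r_0$ around a point $(x_0,\xi_0)$ with $x_0\in Q_1$ and $1/2\leq|\xi_0|\leq2.$ It suffices to approximate each $\Op(b_0)w$ by one wave sum.

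{\it Step 1: Using the equation.} Let $E$ be a $J\times I$ symbol supported in $Q_{3/2}\times\{1/4\leq|\xi|\leq4\}.$ Then $\Op(E)=\Op(E)\wD_{1/h}.$ Integration by parts gives $\|h^m\wD_{1/h}Pw\|_\infty\lesssim\|w\|_\infty,$ and therefore $\Op(E)h^mPw\equiv0.$ We can write $(h/i)^mP=\Op(A+hA'),$ where $A$ and $A'$ are polynomials in $\xi$ with coefficients in $\mA_2.$ For $\gamma\neq0,$ the coefficients of $h^{|\gamma|}\partial_x^\gamma(A+hA')$ lie in $h\mA_0.$ Lemma \ref{lem.calculus}(a) thus gives
\begin{align}
	\Op(EA)w\equiv h\Op(b')w\quad\text{for a symbol $b'$ with }\supp b'\subset\supp E.
	\label{eq.ideal}
\end{align}

Suppose that $|p_i(x_0,\xi_0)|\geq r_1$ for some $i.$ Then $|p_i|\geq r_1/2$ on $\supp b_0,$ and every $J\times J$ symbol $b$ supported there equals $EA$ with $E=bB_i/p_i.$ Applying \eqref{eq.ideal} $N+1$ times yields $\Op(b_0)w\equiv0,$ and no wave sum is needed.

From now on, assume that $|p_i(x_0,\xi_0)|<r_1$ for all $i.$ By (iii), after relabeling we can write $x=(t,y)$ and $\xi=(\tau,\eta)$ in $\R^k\times\R^{d^*}$ so that $p=(p_1,\ldots,p_k)$ satisfies $|\det\partial_\tau p(x_0,\xi_0)|\geq1/(2K).$

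{\it Step 2: Eliminating $\tau.$} Let $\Omega$ be the set of $(t,y,\eta)$ with $|t-t_0|\leq2r_1$ and $|(y,\eta)-(y_0,\eta_0)|\leq2r_1.$ For $(x,\eta)$ near $\Omega,$ the map $\tau\mapsto\tau-(\partial_\tau p(x_0,\xi_0))^{-1}p(x,\tau,\eta)$ has Lipschitz constant at most $1/2$ on $\{|\tau-\tau_0|\leq r_2\}$ and moves $\tau_0$ by $O(r_1).$ So $p$ has a unique zero $\tau=T(x,\eta)$ in this ball, and $|T-\tau_0|\leq r_2/4.$ Implicit differentiation and \eqref{eq.subadditive} give
\begin{align}
	|\partial_x^\alpha\partial_\eta^\gamma T|\lesssim\mu^{(|\alpha|-2)_+}.
	\label{eq.T}
\end{align}
On the same ball, $p=G(\tau-T),$ where $G=\int_0^1\partial_\tau p(x,T+s(\tau-T),\eta)\,ds$ has a bounded inverse.

Let $\zeta(\tau)$ be a cutoff that equals one for $|\tau-\tau_0|\leq r_2/2$ and is supported in $\{|\tau-\tau_0|<r_2\}.$ Put $v=\zeta(hD_t)w.$ We write $\Op_y$ for operators acting in $y,$ with $t$ as a parameter. Let $\Omega'\subset\Omega$ be compact, let $b$ be a $J\times J$ symbol supported in $\Omega'\times\{|\tau-\tau_0|\leq r_2\},$ and put $b^\flat(x,\eta)=b(x,T(x,\eta),\eta).$ We claim that
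\begin{align}
	\Op(b)w\equiv\Op_y(b^\flat+hb^\sharp)v\quad\text{for a symbol $b^\sharp(x,\eta)$ supported in }\Omega'.
	\label{eq.division}
\end{align}
The symbol $b_1=b-b^\flat\zeta$ vanishes at $\tau=T.$ By Taylor's formula in $\tau$ and $\tau-T=G^{-1}p,$ we can write $b_1=\sum_{i\leq k}E_ip_i$ for $|\tau-\tau_0|\leq r_2.$ The $E_i$ satisfy the symbol bounds and vanish for $(x,\eta)\notin\Omega'.$ On the support of $(1-\zeta)b_1$ we have $|p|\gtrsim1.$ Hence
\begin{align*}
	E=\sum_{i\leq k}\Big(\zeta E_i+(1-\zeta)\,b_1\frac{p_i}{|p|^2}\Big)B_i
\end{align*}
is a symbol supported in $\Omega'\times\{|\tau-\tau_0|\leq r_2\},$ and $EA=b_1.$ By \eqref{eq.ideal}, $\Op(b)w\equiv\Op_y(b^\flat)v+h\Op(b')w,$ where $b'$ satisfies the same assumptions as $b.$ Repeating this $N+1$ times proves \eqref{eq.division}.

{\it Step 3: An evolution equation.} From here on we consider only $|t-t_0|\leq2r_0.$ Let $\chi(y,\eta)$ be a cutoff that equals one within distance $r_1$ of $(y_0,\eta_0)$ and vanishes beyond distance $2r_1.$ Put $V=\Op_y(\chi)v.$ For $j\leq k,$ we have $hD_{t_j}V=\Op(\tau_j\chi\zeta)w.$ Insert a cutoff in $t$ that equals one for $|t-t_0|\leq r_1,$ and apply \eqref{eq.division} and then Lemma \ref{lem.calculus}(a). This gives symbols $R_j$ and $Z_j$ with
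\begin{align}
	hD_{t_j}V\equiv\Op_y(T_j\chi+hR_j)v\equiv\Op_y(T_j\chi+hR_j)V+\Op_y(Z_j)v.
	\label{eq.system}
\end{align}
Both are supported in $\Omega,$ and $Z_j$ vanishes for $|(y,\eta)-(y_0,\eta_0)|<r_1,$ because $\chi=1$ there. In the same way,
\begin{align}
	\Op(b_0)w\equiv\Op_y(R_0)v\equiv\Op_y(R_0)V,
	\label{eq.R0}
\end{align}
where $R_0$ is supported in the projection of $\supp b_0$ to the variables $(x,\eta).$ All functions in \eqref{eq.system} and \eqref{eq.R0} vanish for $|y-y_0|>2r_1,$ so the errors are also $O(\mE)$ in $L^2(dy).$

Fix $t.$ For $0\leq s\leq1$ put $t_s=t_0+s(t-t_0),$ $V_s=V(t_s,\cdot),$ $v_s=v(t_s,\cdot)$ and
\begin{align*}
	(H_s,H_s',Z_s')=\sum_{j\leq k}(t-t_0)_j\,(T_j\chi,R_j,Z_j)(t_s,\cdot).
\end{align*}
Let $\mU(s,s')$ be the solution operator on $L^2(\R^{d^*};\C^J)$ of the equation $hD_sg=\Op_y(H_s+hH_s')g.$ Since $H_s$ is real and scalar, \eqref{eq.T} and Lemma \ref{lem.calculus}(b) give $|\partial_s\|g\|_{L^2}^2|\lesssim\|g\|_{L^2}^2.$ So $\mU(s,s')$ has norm $O(1).$ By \eqref{eq.system} and Duhamel's formula,
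\begin{align}
	V_1=\mU(1,0)V_0+\frac ih\int_0^1\mU(1,s)\Op_y(Z_s')v_s\,ds+O_{L^2}(\mE/h).
	\label{eq.duhamel}
\end{align}

{\it Step 4: Propagating a plane wave.} Let $\theta(y)$ be a fixed test function, $s'\in[0,1]$ and $|\eta|\leq5.$ Consider the equation
\begin{align*}
	\partial_s\phi=H_s(y,\nabla_y\phi),\qquad \phi|_{s=s'}=y\cdot\eta.
\end{align*}
By \eqref{eq.T}, $H_s$ and its derivatives in $(y,\eta)$ up to order two are $O(r_0),$ with a constant independent of $r_0.$ The Hamiltonian flow is therefore $O(r_0)$-close to the identity in $C^1.$ The map from initial to current positions is a diffeomorphism, and the method of characteristics gives a solution for $s'\leq s\leq1$ with $|\nabla_y\phi-\eta|=O(r_0).$

We also have $\nabla_y\phi\in\mA_1$ as a function of $(t,y,\eta),$ uniformly in $s$ and $s'.$ Indeed, the derivatives of order $j\geq1$ of a map $g$ are $O(\mu^{j-1})$ exactly when $\mu g(\cdot/\mu)$ has bounded derivatives of all positive orders. The Hamiltonian vector field has this property by \eqref{eq.T}. The property passes to flows, to compositions, and to inverses of maps whose Jacobian has a bounded inverse. Integrating the equation for $\phi$ now shows that $\phi-y\cdot\eta\in\mA_0.$

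By Lemma \ref{lem.calculus}(c), for a matrix valued amplitude $a\in\mA_0,$
\begin{align*}
	e^{-i\phi/h}\big(hD_s-\Op_y(H_s+hH_s')\big)\big(ae^{i\phi/h}\big)=-ih\big(\mT a-h\mu^2\mR a\big)+O\big((h\mu)^M\big).
\end{align*}
Here
\begin{align*}
	\mT=\partial_s-\nabla_\eta H_s\cdot\nabla_y-\tfrac12\tr(\nabla_\eta^2H_s\,\nabla_y^2\phi)-iH_s',
\end{align*}
with the symbols evaluated at $(y,\nabla_y\phi).$ The differential operator $\mR$ collects the terms $h^jL_j^{H_s}$ with $j\geq2$ and $h^{j+1}L_j^{H_s'}$ with $j\geq1,$ and maps $\mA_0$ into $\mA_0.$ The vector field in $\mT$ lies in $\mA_1$ and has size $O(r_0),$ and the term of order zero lies in $\mA_0.$ Integrating along its flow, we can solve in $\mA_0$ the equations
\begin{align*}
	\mT a_0=0,\quad a_0|_{s=s'}=\theta\Id,\qquad\qquad \mT a_j=\mR a_{j-1},\quad a_j|_{s=s'}=0\quad(j\geq1).
\end{align*}
All $a_j$ are supported in the image of $\supp\theta$ under the flow. Put $a=\sum_{j<M}(h\mu^2)^ja_j.$ Because $h\mu^2\leq h^{1/3},$ the function $ae^{i\phi/h}$ solves the evolution equation up to an error $O(h^{M/3})$ with bounded support. By Duhamel's formula, it differs from the exact solution by $O(h^{M/3-1})$ in $L^2.$

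Now apply $\Op_y(R_0),$ use Lemma \ref{lem.calculus}(c) again and take $M$ large. For any given $N'$ and all $c\in\C^J,$ we obtain, in $L^2(dy)$ and in $L^\infty,$
\begin{align}
	\Op_y(R_0)\,\mU(1,s')\big[c\,\theta e^{iy\cdot\eta/h}\big]=\widetilde a(x,\eta)\,c\,e^{i\phi(x,\eta)/h}+O(h^{N'}|c|),
	\label{eq.wkb}
\end{align}
where $\phi$ is taken at $s=1$ and $\widetilde a\in\mA_0.$ The amplitude $\widetilde a$ vanishes unless $(x,\nabla_y\phi)\in\supp R_0$ and $y$ is within $O(r_0)$ of $\supp\theta.$ Since $r_0\ll r_1,$
\begin{align}
	\widetilde a=0\quad\text{if $|\eta-\eta_0|\geq r_1/4$ or if $\theta$ vanishes on $\{|y-y_0|<r_1/4\}.$}
	\label{eq.vanish}
\end{align}

{\it Step 5: Conclusion.} Let $b(y,\eta)$ be a symbol supported in $\Omega_1\times\Omega_2,$ where $\Omega_1$ and $\Omega_2$ are fixed compact sets within distance $2r_1$ of $y_0$ and $\eta_0.$ Let $\theta$ and $\widetilde\theta$ be cutoffs that equal one near $\Omega_1$ and $\Omega_2$ and are supported within distance $r_1/4$ of these sets. For $g=\Op_y(b)v_s$ and $g_l=(2\pi)^{-d^*}\int g(y)e^{-il\cdot y}dy,$ we have
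\begin{align}
	g=\theta(y)\sum_{l\in\Z^{d^*}}\widetilde\theta(hl)\,g_l\,e^{il\cdot y}+O_{L^2}(h^{N'}\|w\|_\infty).
	\label{eq.fourier}
\end{align}
To see this, note that $g=\theta g$ and that $\widetilde\theta(hD_y)g=g+O(h^{N'}\|w\|_\infty)$ by Lemma \ref{lem.calculus}(a). By Poisson summation, the series in \eqref{eq.fourier} is the sum of the translates of $\widetilde\theta(hD_y)g$ by $2\pi\Z^{d^*}.$ On $\supp\theta,$ the non-trivial translates add up to $O(h^{N'}\|w\|_\infty)$ by the decay of the kernel. This proves \eqref{eq.fourier}. The series has $O(h^{-d^*})$ terms, and $|g_l|\lesssim\|w\|_\infty.$

A cutoff in $y$ splits $Z_s'$ into one symbol supported in $\{|y-y_0|\geq r_1/2\}$ and one supported in $\{|\eta-\eta_0|\geq r_1/2\}.$ Apply \eqref{eq.fourier} to both, followed by \eqref{eq.wkb} with $s'=s$ and $\eta=hl.$ By \eqref{eq.vanish} all main terms vanish. So $\Op_y(R_0)$ maps the integral term in \eqref{eq.duhamel} to a function of size $O(h^N\|w\|_\infty),$ if $N'$ is large.

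Next apply \eqref{eq.fourier} to $V_0=\Op_y(\chi)v(t_0,\cdot),$ which does not depend on $t,$ and use \eqref{eq.wkb} with $s'=0.$ Up to $O(h^N\|w\|_\infty),$ the function $\Op_y(R_0)\mU(1,0)V_0$ equals
\begin{align*}
	W(x)=\sum_l\widetilde\theta(hl)\,\widetilde a(x,hl)\,(V_0)_l\,e^{i\phi(x,hl)/h}.
\end{align*}
The amplitude vanishes for $|t-t_0|>r_0$ and for $x\notin Q_1,$ as does $\Op(b_0)w.$ After multiplying $\phi$ by a cutoff that equals one on the support of the amplitude, $W$ is a wave sum. By \eqref{eq.R0}, \eqref{eq.duhamel} and the mapping properties of $\Op_y(R_0),$ the difference $\Op(b_0)w-W$ is $O(\mE/h)$ in $L^2(dy)$ and $O(h^{-d^*/2}\mE/h)$ in $L^\infty,$ uniformly in $t.$ This is the asserted estimate.

Finally, the maps $w\mapsto(V_0)_l$ depend on $P$ only through the choice of the $k$ coordinates that form $t.$ Let $\mL_h$ consist of these maps for all $b_0,$ all such choices and all $|hl|\leq4.$
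\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.approx}]
It is enough to obtain the error $O(\eps)$ for sufficiently small $\eps.$ We first show that each $u\in\mS$ is within $O(\eps)$ in $L^2(Q_1)$ of a function with cost $\eps^{-\bar d/\beta}$ and a moderate Lipschitz constant.

Put $\rho=\beta-m.$ Both lower bounds in \eqref{eq.dbar} are less than $q,$ so we may assume $\bar d<q.$ The second condition in \eqref{eq.dbar} then reads $\beta/\rho<\bar d/(q-\bar d).$ Hence we can choose exponents with
\begin{align*}
	\frac\beta\rho<\gamma_1<\frac{\bar d}{q-\bar d},\qquad\frac{\gamma_1}{1+\gamma_1}<\gamma_0<\frac{\bar d}q.
\end{align*}
Let $\Lambda\asymp\eps^{-1/\beta}$ and $\lambda_0\asymp\Lambda^{\gamma_0}$ be powers of two. With $\lambda$ running over powers of two, \eqref{eq.jackson} gives
\begin{align}
	u=\Pi_{\lambda_0}u+\sum_{\lambda_0<\lambda\leq\Lambda}\Delta_\lambda u+O_{L^\infty}(\eps).
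	\label{eq.LP}
\end{align}
By Lemma \ref{lem.cost}(c), the first term has cost $\lambda_0^q\eps^{-\delta}\lesssim\Lambda^{\bar d}$ for small $\delta.$

For $\lambda_0<\lambda\leq\Lambda,$ define
\begin{align*}
	\nu=8(\Lambda/\lambda)^{\gamma_1},\qquad h=\nu/\lambda,\qquad\mu=h^{-1/3},\qquad\kappa=\nu\mu,\qquad w=u-\Pi_{\lambda/32}u.
\end{align*}
Then $h\lesssim\Lambda^{\gamma_1-\gamma_0(1+\gamma_1)}\lesssim\eps^c$ for some $c>0.$ In particular, $\kappa$ is large and $\kappa\leq\lambda.$ Consider the $O(\nu^q)$ indices $\bn$ for which $X_\bn(Q_1)$ meets $Q_1.$ They satisfy $X_\bn(Q_2)\subset Q_{3/2},$ and on $Q_1$ we have
\begin{align}
	\Delta_\lambda u=\Delta_\lambda w=\sum_\bn\big(\omega\,\Delta_{1/h}(w\circ X_\bn)\big)\circ X_\bn^{-1}.
	\label{eq.cubes}
\end{align}
Apply Proposition \ref{prop.key} to $w\circ X_\bn$ and the operator of Lemma \ref{lem.linearization}(a), and call the result $W_\bn.$ By Lemma \ref{lem.linearization}(b), the right hand side in the proposition is at most a constant times
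\begin{align}
	h^{m-1}\nu^{-m}(\lambda\kappa)^{-\rho}+h^N\lesssim\lambda^{-\beta}\nu^{-\rho}h^{\rho/3-1},
	\label{eq.local_error}
\end{align}
where we used $h\lesssim\eps^c$ and took $N$ large. Put $G_\lambda=\sum_\bn W_\bn\circ X_\bn^{-1}.$ The cubes $X_\bn(Q_1)$ have bounded overlap, the maps $X_\bn$ have Jacobian $\nu^{-q},$ and $\rho\geq3.$ Therefore
\begin{align}
	\|\Delta_\lambda u-G_\lambda\|_{L^2(Q_1)}\lesssim\lambda^{-\beta}\nu^{-\rho}\lesssim\Lambda^{-\beta}(\lambda/\Lambda)^{\gamma_1\rho-\beta}.
	\label{eq.level_error}
\end{align}
Since $\gamma_1\rho>\beta,$ the sum over $\lambda$ is $O(\eps).$ If $\rho\geq3+3d^*/2,$ the last factor in \eqref{eq.local_error} is at most $h^{d^*/2},$ and \eqref{eq.level_error} holds in $L^\infty(Q_1).$

We turn to the cost. The function $W_\bn$ vanishes outside $Q_1$ and on its boundary. So $W_\bn\circ X_\bn^{-1}$ does not change if $X_\bn^{-1}(x)$ is first projected onto $Q_1,$ and Lemma \ref{lem.wave_cost} applies. By \eqref{eq.dbar} we have $q<2\bar d,$ and hence $(q+d^*)/3<\bar d.$ For small $\delta,$ the cost of $W_\bn$ is thus $h^{-d^*}+h^{-(q+d^*)/3}\eps^{-\delta}\lesssim h^{-\bar d}.$ It follows that $G_\lambda$ has cost
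\begin{align*}
	\nu^qh^{-\bar d}=\lambda^{\bar d}\nu^{q-\bar d}\lesssim\Lambda^{\bar d}(\lambda/\Lambda)^{\bar d-\gamma_1(q-\bar d)}.
\end{align*}
Since $\gamma_1(q-\bar d)<\bar d,$ the sum over $\lambda$ is $O(\Lambda^{\bar d}).$ So $\Pi_{\lambda_0}u+\sum_\lambda G_\lambda$ has the required error and cost. By \eqref{eq.wave_sum}, its size and Lipschitz constant are moderate.

For $u\in\mS_{\rm lin},$ take any $0<\gamma_0<d^*/q,$ and put $\nu=8,$ $\mu=1$ and $w=u.$ Let $P$ be the operator of the linear equation. Its rescalings are $1$-admissible. The distribution $Pu$ agrees with a $\bK$-smooth function in the interior of $Q_2,$ so $\wD_\lambda Pu=O(\lambda^{-N})$ on $Q_{3/2}$ for every $N.$ Proposition \ref{prop.key} then gives $\|\Delta_\lambda u-G_\lambda\|_{L^\infty(Q_1)}\lesssim\eps^2$ for $\lambda>\lambda_0,$ at the cost $\lambda^{d^*}+\eps^{-\delta}.$ The total cost is $O(\Lambda^{d^*}).$

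It remains to pass to the manifold. Since $\mM$ is embedded, there are $\vartheta_j\in C_c^\infty(\R^d)$ that vanish on $\mM\setminus U_j$ and satisfy $\sum_j\vartheta_j=1$ on $\mX.$ There are also smooth maps $\overline\psi_j:\R^d\to\R^q$ that agree with $\psi_j$ on the compact set $\psi_j^{-1}(Q_1).$ Given $f,$ let $g_j$ be the real part of the first component of the approximation constructed in chart $j.$ Let $\operatorname{pr}$ be the projection onto $Q_1.$ Then
\begin{align*}
	\sum_j\vartheta_j\cdot\big(g_j\circ\operatorname{pr}\circ\,\overline\psi_j\big)
\end{align*}
is within $O(\eps)$ of $f$ in the relevant norm on $\mX.$ On $[0,1]^d,$ the functions $\vartheta_j$ and $\overline\psi_j$ have cost $\eps^{-\delta}$ by Lemma \ref{lem.cost}(c). By Lemma \ref{lem.cost}(b), the sum has cost $\eps^{-\bar d/\beta}.$ Projecting the output of the network onto $[-1,1]$ does not increase the error, and extending its depth to $L$ takes $O(L)$ further parameters.
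\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.entropy}]
There are finitely many charts, so it suffices to cover $\mS$ in $L^\infty(Q_1)$ with radius $O(\eps),$ for small $\eps.$ Put $\rho=\beta-m.$ The assumption on $\beta$ implies that $\rho>m$ and that
\begin{align*}
	c_1=\frac\rho3-1-\frac{d^*}2>0,\qquad c_2=\frac{2\beta-2m}{\beta+d^*/2}-1>0.
\end{align*}
Let $\Lambda\asymp\eps^{-1/\beta}$ and $\lambda_0\asymp\Lambda^{d^*/(2q)}$ be powers of two. Put $c_3=\min(c_1,\beta c_2).$ Fix an integer $j_0,$ independent of $\eps,$ with $\lambda_0^{-c_3j_0}\lesssim\eps,$ and put $\nu=8j_0.$ Let $N_0$ be a large constant.

For each $u\in\mS,$ choose an equation $F$ as in Definition \ref{defi.class} and record the following data up to accuracy $\eps^{N_0}$ in the supremum norm:
\begin{compactitem}
\item[(1)] the function $F$ on the set of $(x,z)$ with $x\in Q_2$ and all entries of $z$ in $[-K,K];$
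\item[(2)] the function $\Pi_{\lambda_0}u$ on $Q_2;$
\item[(3)] the vectors $\ell(u\circ X_\bn)$ for $\bn\in\Z^q\cap Q_{2\nu},$ $\ell\in\mL_{\nu/\lambda}$ and dyadic $\lambda_0<\lambda\leq\Lambda.$
\end{compactitem}
By \cite{KT}, the unit ball of $C^\gamma$ on a cube in $\R^{q'}$ has $\eps$-entropy $O(\eps^{-q'/\gamma}).$ Taking $\gamma$ large, we see that (1) and (2) need $O(\lambda_0^q\eps^{-\delta})=O(\Lambda^{d^*})$ bits. The data in (3) need $O(\Lambda^{d^*}\log(1/\eps))$ bits. It remains to show that two solutions $u,u'$ with the same record satisfy $\|u-u'\|_{L^\infty(Q_1)}\lesssim\eps.$

Put $w=u-u',$ $Q^{(j)}=Q_{1+4j/\nu}$ and $\delta_j=\|w\|_{L^\infty(Q^{(j)})}$ for $0\leq j\leq j_0.$ By (2) and \eqref{eq.jackson},
\begin{align}
	\delta_j\lesssim\lambda_0^{-\beta}.
	\label{eq.apriori}
\end{align}
Fix $j<j_0.$ Let $P_\kappa$ be the linearizations associated with $u,$ and let $P_\infty$ be the operator with coefficients $\partial_{z_\alpha}F(x,\mD u).$ By (1), $F(x,\mD u')=O(\eps^{N_0})$ on $Q_2.$ Interpolation between $L^\infty$ and $C^\beta$ gives $|\mD w|\lesssim\delta_{j+1}^{1-m/\beta}$ on $Q^{(j+1)}.$ Taylor's formula therefore shows that
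\begin{align}
	|P_\infty w|\lesssim\delta_{j+1}^{2-2m/\beta}+\eps^{N_0}\qquad\text{on }Q^{(j+1)}.
	\label{eq.quadratic}
\end{align}

For $\lambda_0<\lambda\leq\Lambda,$ put $h=\nu/\lambda,$ $\mu=h^{-1/3}$ and $\kappa=\nu\mu\asymp\lambda^{1/3}.$ Each coefficient $g$ of $P_\infty-P_\kappa$ satisfies $\|g\|_\infty\lesssim\kappa^{-\rho}$ and $\|g\|_{C^\rho}\lesssim1.$ By interpolation, $\|\partial^\gamma g\|_\infty\lesssim\kappa^{|\gamma|-\rho}$ for $|\gamma|\leq m.$ In $\wD_\lambda(g\,\partial^\alpha w),$ integrate by parts to remove all derivatives from $w.$ Together with \eqref{eq.quadratic}, this yields
\begin{align*}
	|\wD_\lambda P_\kappa w|\lesssim\lambda^{m-\rho/3}\delta_{j+1}+\delta_{j+1}^{2-2m/\beta}+\eps^{N_0}\qquad\text{on }Q_{1+(4j+3)/\nu}.
\end{align*}
Here the region outside $Q^{(j+1)}$ contributes $O(\lambda^{-N})$ for every $N,$ which is $O(\eps^{N_0})$ because $\lambda>\lambda_0.$

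If $X_\bn(Q_1)$ meets $Q^{(j)},$ then $X_\bn(Q_2)\subset Q_{1+(4j+3)/\nu}.$ Apply Proposition \ref{prop.key} to $w\circ X_\bn$ and the operator of Lemma \ref{lem.linearization}(a). By (3), the coefficients of the wave sums are $O(\eps^{N_0}),$ so the wave sums are $O(\Lambda^{d^*}\eps^{N_0}).$ Summing over $\bn$ as in \eqref{eq.cubes}, we get for large $N_0$
\begin{align*}
	\|\Delta_\lambda w\|_{L^\infty(Q^{(j)})}\lesssim\lambda^{-c_1}\delta_{j+1}+\lambda^{d^*/2}\delta_{j+1}^{2-2m/\beta}+\eps^2.
\end{align*}
The left hand side is also $O(\lambda^{-\beta}),$ so the middle term can be replaced by its minimum with $\lambda^{-\beta}.$ The sum of this minimum over all dyadic $\lambda$ is $O(\delta_{j+1}^{1+c_2}).$ Now use the decomposition \eqref{eq.LP} for $w,$ together with (2) and \eqref{eq.apriori}. We obtain
\begin{align*}
	\delta_j\lesssim\eps+\lambda_0^{-c_1}\delta_{j+1}+\delta_{j+1}^{1+c_2}\lesssim\eps+\lambda_0^{-c_3}\delta_{j+1}.
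\end{align*}
Applying this $j_0$ times gives $\delta_0\lesssim\eps+\lambda_0^{-c_3j_0}\lesssim\eps.$
\end{proof}

\end{document}
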